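# On the Training Error of Class-Dependent Temperatures with Learned Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class-dependent temperature (CDT) loss rescales the logits during training and removes the rescaling for prediction. Its implicit geometry is known when the embedding dimension $d$ is large, and that geometry fits the training labels. We ask whether learning the features always ensures such a fit. For the max-margin solutions of the unconstrained features model with $k$ classes, it does so for all class sizes and temperatures exactly when $d\ge k-1$. Our main result describes smaller dimensions. Let there be $m$ minority classes, at least two majority classes, a large imbalance ratio $R$, and temperature ratio $R^\gamma$. For $0\le\gamma<1/2$, the training error is zero in every dimension $d\ge2$. For $\gamma>1/2$, it is zero if and only if $d\ge m+1$. In the same range of $\gamma$, if $d\le m-1$, no majority class is ever predicted and the training error tends to 100%. We also show that a long enough tail causes this failure for every temperature ratio above one, and that a deep linear head can misclassify all majorities at any width.

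## 1 Introduction

Multiplicative logit adjustments are a common way to train overparameterized models on label-imbalanced data. The CDT loss [Ye+20, Kin+21] multiplies the logit of class $c$ by a temperature $\delta_c$ that increases with the class size. Predictions use the unscaled logits, and this difference between training and prediction is what favors the minorities.

The same difference means that a vanishing loss does not certify a single training label. For fixed features, CDT can indeed fail to fit separable data [MC25]. One might expect feature learning to remove the problem. In support of this, Behnia, Kini, Vakilian and Thrampoulidis [Beh+23] computed the implicit geometry of CDT in the unconstrained features model (UFM) for $d\ge k-1$, and it classifies every example correctly.

This paper asks: *when the features are free, does the geometry selected by CDT fit the training labels?* Capacity is no obstacle, since two dimensions suffice to fit any number of classes.

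**Contributions.** We study the global minimizers of the cost-sensitive SVM (CS-SVM) associated with CDT.

- We find a sharp transition in both the tuning exponent and the dimension (Thm. 1). The critical dimension is set by the number of *minority* classes.
- For general class sizes, we show that sufficiently large temperatures remove classes from the range of the classifier (Thm. 2). One missing dimension is enough (Cor. 1).
- We show that no temperature ratio above one is safe when the tail is long (Thm. 3).
- We extend the failure to deep linear heads of any width (Thm. 4), to weak ridge regularization, and to gradient flow from an open set of initializations (Prop. 2).

**Example.** Take five majority and five minority classes, as in the experiments of [Beh+23]. For large $R$, Thm. 1 gives the following picture.

| | $d=2,3,4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|
| $0\le\gamma<1/2$ | zero error | zero error | zero error |
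| $\gamma>1/2$ | no majority class is ever predicted | at least four majority classes are misclassified | zero error |

In every cell, the CDT loss tends to zero along the max-margin direction. The characterization in [Beh+23] covers $d\ge9$.

**Related works.** Neural collapse and the simplex geometry were discovered in [PHD20], and the UFM was introduced in [MPP20, Fan+21]. The SELI geometry of [Thr+22] treats cross-entropy (CE) under step imbalance. It was extended to CDT and to label-dependent temperatures (LDT) in [Beh+23], while [Lu+22] studies temperatures at infinite imbalance. Nonzero CDT training error at large $|\gamma|$ is reported empirically in [Beh+23].

The closest work is by Mor and Carmon [MC25]. They point out that the CDT constraints do not imply zero training error, and they exhibit failures for linear classifiers on Gaussian mixtures. Their features are fixed and their margin problem is convex. Here the model chooses its own features, the problem is non-convex, and we obtain matching conditions for success and failure.

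Classes that a low-rank softmax layer can never predict are called *unargmaxable* [DKD20, GBL22]. Those found in trained models by [GBL22] are rare classes. Ours are the most frequent ones, and they occur at global optima. Balanced geometries for $d<k-1$ are studied under spherical constraints in [Jia+23, Alc+26], and [GKT26] connects large depth to rank-two solutions of balanced CE.

**Notation.** We write $[k]=\{1,\dots,k\}$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Entries are $x[l]$ and $X[i,j]$, and singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The constant $C$ may change from line to line and depends only on quantities held fixed.

## 2 Background

The UFM trains classifiers $W=[w_1,\dots,w_k]$ and embeddings $H=[h_1,\dots,h_n]$, all in $\mathbb R^d$. The CDT loss is
$$\mathcal L(W,H)=\sum_{i\in[n]}\log\Big(1+\sum_{c\ne y_i}e^{-(\delta_{y_i}w_{y_i}-\delta_cw_c)^Th_i}\Big),$$
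and the prediction at $h$ is $\arg\max_c w_c^Th$. Following [Beh+23], the implicit geometry is that of the global minimizers of the CS-SVM
$$\min_{W,H}\ \|W\|_F^2+\|H\|_F^2\quad\text{subj. to}\quad(\delta_{y_i}w_{y_i}-\delta_cw_c)^Th_i\ge1,\quad i\in[n],\ c\ne y_i.\tag{1}$$

**Prior art: Wide embeddings.** Let $M$ be the matrix of mean embeddings. Under step imbalance with step temperatures and $d\ge k-1$, the minimizers satisfy $W^TM=\Xi$ [Beh+23, Thm. 1], where
$$\Xi[c',c]=\delta_{c'}^{-1}\Big(\mathbb 1\{c=c'\}-\delta_c^{-2}\big/\textstyle\sum_l\delta_l^{-2}\Big).$$
The diagonal of $\Xi$ is positive and its other entries are negative. Hence all labels are fitted.

**Open problem: Narrow embeddings.** For $d<k-1$, the matrix $\Xi$ cannot be realized. The CE and LDT constraints still imply $w_{y_i}^Th_i>w_c^Th_i$. For CDT, this inequality can only come from optimality.

## 3 An Implicit Geometry View of Training Error

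For fixed $W$, each $h_i$ in (1) solves a strictly convex problem that depends only on its label. So the $n_c$ examples of class $c$ share one embedding, which we denote by $h_c$ from now on. With $u_c=\delta_cw_c$, problem (1) becomes
$$p_*=\min\ \sum_{c\in[k]}\Big(\frac{\|u_c\|^2}{\delta_c^2}+n_c\|h_c\|^2\Big)\quad\text{subj. to}\quad(u_c-u_{c'})^Th_c\ge1,\quad c\ne c'.\tag{2}$$

We assume $d\ge2$ throughout. Distinct unit vectors $u_c$ with $h_c=Cu_c$ are then feasible, so minimizers exist. Multiplying all $n_c$, or all $\delta_c$, by a common factor only rescales the minimizers.

**Definition 1.** Class $c$ is *fitted* if $w_c^Th_c>w_{c'}^Th_c$ for all $c'\ne c$. It is *misclassified* if $w_c^Th_c<w_{c'}^Th_c$ for some $c'$. It is *unargmaxable* if $w_c$ lies in the interior of the convex hull of the other classifiers. A solution *interpolates* if all classes are fitted.

An unargmaxable class loses strictly at every $h\neq0$. Thus it is missed on test data too, whatever the distribution of the nonzero test embeddings.

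**Definition 2 (STEP setting).** The classes form a set $\mathcal A$ of $m$ minorities and a set $\mathcal B$ of $q$ majorities. After normalization, $n_j=\delta_j=1$ for $j\in\mathcal A$, while $n_y=R\ge1$ and $\delta_y=\Delta\ge1$ for $y\in\mathcal B$.

## 4 When CS-SVM Geometries Interpolate

We now state the main result. All proofs are in the appendix.

**Theorem 1.** *In the STEP setting, fix $m\ge2$, $q\ge1$, $d\ge2$ and $\gamma\ge0$, and let $\Delta=R^\gamma$. For all sufficiently large $R$, every minimizer of (2) has the following properties.*

**(i)** *If $\gamma<1/2$, it interpolates.*

**(ii)** *If $\gamma>1/2$ and $d\ge m+1$, it interpolates.*

**(iii)** *If $\gamma>1/2$ and $d=m$, at least $q-1$ majority classes are misclassified.*

**(iv)** *If $\gamma>1/2$ and $d\le m-1$, all majority classes are unargmaxable.*

*The conclusions of (iii) and (iv) hold for every $R\ge1$ as soon as $\Delta\ge C\sqrt R$, where $C=C(m,q,d)$.*

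The minorities are always fitted (Lemma A.1). Hence the training error in case (iv) is exactly $qR/(qR+m)$.

**Where the thresholds come from.** Class $c$ contributes at least $2(\sqrt{n_c}/\delta_c)\,u_c^Th_c$ to (2). Informally, the price of a majority class relative to a minority class is therefore
$$a:=\sqrt R/\Delta.$$
When $a$ is small, the minorities have priority and occupy up to $m-1$ dimensions, while the majority classifiers become short. Two spare dimensions let the majorities separate from one another away from the minorities. With one spare dimension, they must separate along directions where the minority logits dominate. With none, their classifiers fall inside the convex hull of the minority classifiers.

**Implications for tuning.** For wide embeddings, [Beh+23] shows that all $\gamma\ge1/6$ avoid classifier collapse as $R\to\infty$, and reports its best test accuracy at $\gamma=0.75$. Thm. 1 shows that a bottleneck splits this range at $1/2$, the exponent at which their classifiers and embeddings align.

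**Beyond STEP imbalance.** Statement (iv) needs no symmetry among the classes.

**Theorem 2.** *Let $[k]=\mathcal A\sqcup\mathcal B$ with $|\mathcal A|\ge d+1$. Fix arbitrary sizes and temperatures for the classes in $\mathcal A$. There is $\varepsilon>0$ such that, whenever*
$$\max(1,\sqrt{n_y})\le\varepsilon\,\delta_y\qquad\text{for all }y\in\mathcal B,\tag{3}$$
*all classes in $\mathcal B$ are unargmaxable at every minimizer of (2).*

For the converse, we check that the dual certificate of [Thr+22, Beh+23] remains valid without the STEP assumption.

**Proposition 1.** *If $d\ge k-1$, every minimizer of (2) satisfies $W^TM=\Xi$, for all class sizes and temperatures.*

Combining this with the case $|\mathcal B|=1$ of Thm. 2 gives an exact criterion.

**Corollary 1.** *For $d\ge2$, the CDT geometry interpolates for all class sizes and temperatures if and only if $d\ge k-1$.*

**Long tails.** The failures above need a large temperature ratio. With many minority classes, any ratio above one suffices.

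**Theorem 3.** *In the STEP setting, fix $d\ge2$, $q\ge1$, $R\ge1$ and $\Delta>1$. For all sufficiently large $m$, all majority classes are unargmaxable at every minimizer of (2).*

This includes the tuning $\Delta=\sqrt R$ for $R>1$. It also shows that Thm. 1(i) cannot hold uniformly in $m$ for any $\gamma>0$.

## 5 On Depth and Training

### 5.1 Deep linear heads

Replace the logit matrix $W^TH$ by a product $W^TW_1\cdots W_{L-2}H$ of $L$ factors, with $W_l\in\mathbb R^{d\times d}$. The deep CS-SVM minimizes the sum of their squared Frobenius norms under the same constraints on the logits. Width no longer guarantees interpolation.

**Theorem 4.** *Let $[k]=\mathcal A\sqcup\mathcal B$ with $|\mathcal A|\ge3$, and fix the sizes and temperatures in $\mathcal A$. There is $\varepsilon>0$ with the following property. For any sizes and temperatures in $\mathcal B$ satisfying (3), there is $L_0$ such that, for all $L\ge L_0$ and all $d\ge2$, every minimizer of the deep CS-SVM misclassifies all classes in $\mathcal B$.*

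### 5.2 Minimizing the loss

The conclusions of Thms. 1–3 are open, scale-invariant conditions on $(W,H)$. They therefore carry over to training, by arguments of [Wei+19, LL19].

**Proposition 2.** *Let $\mathcal O$ be an open cone containing all minimizers of (1).*

**(i)** *For all small $\lambda>0$, every global minimizer of $\mathcal L+\lambda(\|W\|_F^2+\|H\|_F^2)$ lies in $\mathcal O$.*

**(ii)** *From a nonempty open set of initializations, gradient flow on $\mathcal L$ stays in $\mathcal O$ and drives $\mathcal L$ to zero.*

In the setting of Thm. 1(iv), these trajectories have vanishing loss and never classify a majority example correctly.

## 6 Concluding Remarks

**Contributions.** Learning the features does not make zero CDT loss imply zero training error. Under strong imbalance, the outcome depends on whether $\gamma$ exceeds $1/2$ and on how many dimensions the minorities leave unused.

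**Limitations.** Our sufficient values of $R$, $\Delta$, $m$ and $L$ are not explicit. Thm. 1 does not cover $\gamma=1/2$, and it does not decide the fate of the last majority class when $d=m$. We do not prove convergence from random initialization. The results concern the UFM, and we do not claim that they explain the ResNet training errors in [Beh+23].

**Outlook and future directions.** It would be useful to know whether interpolation also fails when $m$ and $q$ grow together, and how small the depth in Thm. 4 can be.

---

## A Stationarity and Proof of Proposition 1

A *configuration* of a set of classes is a family $(u_c,h_c)$ satisfying the constraints of (2) among those classes. Its *cost* is their part of the objective. We write $s_c=u_c^Th_c$. Asymptotic claims are proved along an arbitrary sequence of minimizers, passing to subsequences when needed.

**Lemma A.1.** *At a minimizer of (2), $\sum_cu_c/\delta_c^2=0$, and there are $\lambda_{cc'}\ge0$ $(c\ne c')$ such that*
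$$n_ch_c=\sum_{c'}\lambda_{cc'}(u_c-u_{c'}),\qquad\sum_{c'}\lambda_{cc'}=n_c\|h_c\|^2,\tag{4}$$
$$\|w_c\|^2=n_c\|h_c\|^2s_c+\sum_{c'}\lambda_{c'c}(1-s_{c'}).\tag{5}$$
*In the STEP setting, all minority classes are fitted.*

*Proof.* Scaling up the embeddings increases every active constraint at a positive rate. So the Mangasarian–Fromovitz condition holds and KKT multipliers exist. Stationarity in $h_c$ is the first identity in (4). Its inner product with $h_c$ gives the second, by complementary slackness.

Stationarity in $u_c$ reads $u_c/\delta_c^2=\sum_{c'}(\lambda_{cc'}h_c-\lambda_{c'c}h_{c'})$. Summing over $c$ gives the centering identity. Taking the inner product with $u_c$ gives (5).

By centering, the origin is a convex combination of all the $u_c$ with positive weights, so $s_c>0$. For a minority $j$ and $c\ne j$, this gives $w_c^Th_j\le(s_j-1)/\delta_c<s_j=w_j^Th_j$. ∎

*Proof of Proposition 1.* Let $v=(\delta_c^{-1})_c$, and let $P$ be the projection onto $v^\perp$. Set $N=\operatorname{diag}(n_c)$, $A=\operatorname{diag}(\sqrt{n_c}/\delta_c)$ and $G=PA^2P$, so that $\Xi N^{1/2}=PA$. With $S_t=(A^2+t^2I)^{-1}$, define
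$$\Gamma_t=S_t-\frac{S_tvv^TS_t}{v^TS_tv}.$$
Then $\Gamma_tv=0$ and $P(A^2+t^2I)\Gamma_t=P$. Thus $\Gamma_t$ inverts $G+t^2I$ on $v^\perp$. The inverse square root on that subspace is $G^{-1/2}=\frac2\pi\int_0^\infty\Gamma_t\,dt$, and it has strictly negative off-diagonal entries.

So does $B=G^{-1/2}A$. This matrix satisfies $BB^T=P$, $B^Tv=0$ and $\langle B,PA\rangle=\|PA\|_*$. For a configuration with $X=W^TMN^{1/2}$, it follows that
$$\tfrac12\,\text{cost}\ \ge\ \|X\|_*\ \ge\ \langle B,X\rangle=\sum_{c\ne c'}\beta_{cc'}(u_c-u_{c'})^Th_c\ \ge\ \sum_{c\ne c'}\beta_{cc'},$$
where $\beta_{cc'}=-\sqrt{n_c}\,B[c',c]/\delta_{c'}>0$.

The matrix $X=PA$ has rank $k-1$ and all its margins equal one. Its balanced SVD factorization gives equality throughout. Therefore every minimizer makes all constraints tight. Together with centering, this determines $W^TM=\Xi$. ∎

We will use the following special case. For $m$ classes with $n_j=\delta_j=1$ and $d\ge m-1$, the minimum cost is $2(m-1)=2\sum_js_j$. So the minimizers have $u_j=h_j$, and these vectors form a centered regular simplex with $s_j=1-1/m$.

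## B Proof of Theorem 2

Call a configuration of $\mathcal A$ *one-sided* if some unit vector $e$ satisfies $e^Th_j\le0$ for all $j\in\mathcal A$. Points on a short circular arc give an example. The first lemma shows that such a configuration leaves room for $\mathcal B$ at almost no cost.

**Lemma B.1.** *Fix a one-sided configuration of $\mathcal A$ and $\tau>0$. If $\varepsilon$ in (3) is small enough, there is a configuration of $[k]$ whose $\mathcal A$-part is within $\tau$ of the given one and whose $\mathcal B$-part costs at most $\tau$.*

*Proof.* Replace $h_j$ by $(1+Ct)h_j-te$, with $C=\max_{i,j}\|u_i-u_j\|$ and $t>0$ small. The constraints still hold, and now $e^Th_j<0$.

Number $\mathcal B$ as $1,\dots,q$ so that $b_y=\max(1,\sqrt{n_y})$ is nondecreasing. Choose a unit $f\perp e$ and $\theta>0$ such that $(e+y\theta f)^Th_j<0$ for all $y,j$. For $T>1$, put $L_y=T^yb_y$ and
$$u_y=L_y(e+y\theta f),\qquad h_y=\frac3{L_y}\Big((y+1)e-\frac f\theta\Big).$$
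Then $u_z^Th_y=3(y+1-z)L_z/L_y$. This equals $3$ for $z=y$, is nonpositive for $z>y$, and is at most $3q/T$ for $z<y$. Also $|u_j^Th_y|\le C/T$ and $u_y^Th_j\le-T/C$. So all constraints hold for large $T$.

The cost of $\mathcal B$ is at most $C(T^{2q}\varepsilon^2+T^{-2})$. Choose $T$ first and then $\varepsilon$. ∎

The second lemma shows that $\mathcal A$ profits from any unused dimension, even if it must remain one-sided. A related minimum-norm-point argument for spherical codes appears in [Jia+23, Lemma C.9].

**Lemma B.2.** *Let $|\mathcal A|\ge d+1$. If the vectors $u_j$ of a configuration of $\mathcal A$ do not span $\mathbb R^d$, some one-sided configuration has strictly smaller cost.*

*Proof.* Let $e$ be a unit vector orthogonal to all $u_j$. Projecting the $h_j$ onto $e^\perp$ keeps the constraints and does not raise the cost. Define
$$Q=\{x\in e^\perp:(u_j-x)^Th_j\ge1\text{ for all }j\in\mathcal A\}.$$
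By Radon's theorem in $e^\perp$, two disjoint subfamilies of the $u_j$ have a common point $z$ in their convex hulls. Each $j$ is absent from one of the two, so $z\in Q$.

Let $z_0$ be the minimum-norm point of $Q$. Then $(z-z_0)^Tz_0\ge0$, so some $i$ has $(u_i-z_0)^Tz_0\ge0$. With $t=\|u_i-z_0\|$, we get
$$\|u_i\|^2\ge\|z_0\|^2+t^2,\qquad t\,\|h_i\|\ge1.$$

Replace $(u_i,h_i)$ by $(z_0-te,\,-e/t)$. By these inequalities, the cost does not increase. The margins of class $i$ now equal one, and the other constraints hold because $z_0\in Q$. The new configuration is one-sided.

Finally, the $\delta_j^{-2}$-weighted mean of the new $u_j$ has a nonzero component along $e$. Subtracting this mean from all $u_j$ keeps the constraints and strictly lowers the cost. ∎

*Proof of Theorem 2.* Let $p_+$ be the infimum cost of one-sided configurations of $\mathcal A$. Take minimizers with $\varepsilon\to0$. Lemma B.1 gives $\limsup p_*\le p_+$. So the $\mathcal A$-parts converge to a configuration of cost at most $p_+$. By Lemma B.2, its vectors $u_j$ span $\mathbb R^d$.

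We claim that $w_y\to0$ for all $y\in\mathcal B$. If all $u_y$ stay bounded, this holds because $\delta_y\to\infty$. Otherwise, some $\|u_y\|\to\infty$ with $u_y/\|u_y\|\to e$. Dividing $u_y^Th_j\le s_j-1$ by $\|u_y\|$ shows that the limit configuration is one-sided. Its cost is then $p_+$, so the cost of $\mathcal B$ tends to zero. This proves the claim.

Centering now gives $\sum_{j\in\mathcal A}w_j/\delta_j=0$ in the limit. Spanning vectors with a strictly positive linear dependence contain the origin in the interior of their convex hull. Hence the hulls $\operatorname{conv}\{w_j:j\in\mathcal A\}$ eventually contain a fixed ball about the origin. All $w_y$ eventually lie in the interior of this ball. ∎

## C Proof of Theorem 1

Statement (iv) follows from Thm. 2, and the case $\gamma=0$ is immediate from the constraints. For the rest, $j$ denotes a minority and $y,z$ denote majorities.

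### C.1 Rescaling the majorities

Put $\Lambda=(\Delta\sqrt R)^{1/2}$, $x_y=u_y/\Lambda$ and $g_y=\Lambda h_y$. Then $w_y=\sqrt a\,x_y$ and $\Lambda^{-2}=a/R$. The majorities cost $a\sum_y(\|x_y\|^2+\|g_y\|^2)$.

To prove interpolation, it suffices to show that
$$u_j^Tg_y=o(\sqrt a)\qquad\text{for all }j,y.\tag{6}$$
Indeed, since $\sqrt a/\Lambda=1/\Delta\le1$, the constraints then give
$$w_y^Tg_y\ge\sqrt a\,(1+u_j^Tg_y/\Lambda)=\sqrt a\,(1-o(1))>w_j^Tg_y.$$
Comparisons between two majorities follow directly from the constraints, and the minorities are fitted by Lemma A.1.

For $r\ge2$, let $\Psi(r)<\infty$ be the infimum of $\sum_y(\|x_y\|^2+\|g_y\|^2)$ over families in $\mathbb R^r$ such that, for some unit $e\in\mathbb R^r$,
$$(x_y-x_z)^Tg_y\ge1\ \ (z\neq y),\qquad x_y^Tg_y\ge1,\qquad e^Tx_y\ge0.\tag{7}$$
Call a family *strict* if the last two inequalities are strict for every $y$. Replacing $(x_y,g_y)$ by $(x_y+te,(1+Ct)g_y)$ for small $t>0$ shows that strict families have the same infimum.

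### C.2 Statement (i)

Here $a\to\infty$ and $\Delta\to\infty$. Fix a strict family in $\mathbb R^d$. For the minorities, fix distinct unit vectors $u_j$ so close to $-e$ that all $x_y^Tu_j<0$, and let $h_j=Cu_j$. Then $u_y^Th_j\to-\infty$ and $u_j^Th_y\to0$, so all constraints eventually hold. The minorities cost $O(1)$. Hence $p_*\le a(\Psi(d)+o(1))$.

At a minimizer, the $x_y,g_y$ are therefore bounded, and $\|u_j\|/\Lambda=O(1/\Delta)\to0$. So the limits of $x_y,g_y$ satisfy the first two conditions in (7). They also satisfy the third, with $e=-\lim h_j/\|h_j\|$ for any fixed $j$, because $(u_j/\Lambda-x_y)^Th_j>0$.

Thus the majorities alone cost at least $a(\Psi(d)-o(1))$. This leaves $\|u_j\|^2=o(a)$, which proves (6). ∎

### C.3 Structure when $a\to0$ and $d\ge m$

Let $\mathcal E=p_*-2(m-1)\ge0$. We first show that, uniformly in $R\ge1$,
$$\mathcal E\le Ca^{2/3}.\tag{8}$$
Let $v_j$ be an optimal simplex for the minorities. Take a unit vector $f$ in its span and a unit vector $e$ orthogonal to its span. Fix distinct $\theta_y\in[0,\pi/4]$, put $\eta=a^{1/3}$, and set
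$$u_j=v_j,\qquad h_j=v_j-2\eta e,$$
$$u_y=\Delta\eta\,(\cos\theta_y\,e+\eta\sin\theta_y\,f),\qquad h_y=\frac C{\Delta\eta}\Big(\cos\theta_y\,e+\frac{\sin\theta_y}\eta f\Big).$$
Then $u_z^Th_y=C\cos(\theta_y-\theta_z)$. Since $\Delta\eta^2=\sqrt R/\eta\to\infty$, we also have $u_y^Th_j\to-\infty$ and $u_j^Th_y\to0$. So a large fixed $C$ makes all constraints hold. The cost is $2(m-1)+O(\eta^2)$, proving (8).

By (8), the minority part of a minimizer converges to an optimal simplex. In particular, $E=\operatorname{span}\{u_i-u_j:i,j\in\mathcal A\}$ eventually has dimension $m-1$. After a rotation, we may take $E$ to be fixed. Let $P$ and $P^\perp$ be the projections onto $E$ and $E^\perp$, and put
$$\xi^2=\sum_j\big(\|P^\perp u_j\|^2+\|P^\perp h_j\|^2\big).$$
The family $(Pu_j,Ph_j)$ is a configuration of $\mathcal A$, so it costs at least $2(m-1)$. Therefore
$$\xi^2+\sum_y\big(\|w_y\|^2+R\|h_y\|^2\big)\le\mathcal E.\tag{9}$$

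Convergence to the simplex gives, eventually,
$$\max_jx^Tu_j\ge\|x\|/C\quad\text{and}\quad\max_jx^Th_j\ge\|x\|/C\qquad\text{for all }x\in E.\tag{10}$$
It also gives $u_y^Th_j\le s_j-1<0$. Applying (10) to $x=Pu_y$ then yields
$$\|Pu_y\|\le C\xi\|u_y\|.\tag{11}$$

By (10), some convex combination $\phi$ of the $h_j$ lies in $E^\perp$. It satisfies $u_y^T\phi<0$ for all $y$. So $e=-\phi/\|\phi\|$ is well defined, and
$$e\in E^\perp,\qquad e^Tu_y>0\quad\text{for all }y\in\mathcal B.\tag{12}$$

### C.4 Statement (ii)

Here $R\to\infty$ and $r=d-m+1\ge2$. Fix a strict family in the orthogonal complement of the simplex $v_j$, with unit vector $e$, and let $\beta=\min_ye^Tx_y>0$. Set $u_j=v_j$ and $h_j=v_j-e/(\beta\Lambda)$. All constraints hold. The extra minority cost is $m/(\beta\Lambda)^2=O(a/R)=o(a)$. Hence $\mathcal E\le a(\Psi(r)+o(1))$.

At a minimizer, the $x_y,g_y$ are bounded by (9). By (11), the limits of the $x_y$ lie in $E^\perp$. By the constraints and (12), the limits of $(x_y,P^\perp g_y)$ satisfy (7) in $E^\perp$. So the majorities cost at least $a(\Psi(r)-o(1))$, and (9) gives $\xi=o(\sqrt a)$.

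It follows that $\|Pu_c\|/\Lambda=o(\sqrt a)$ for every class $c$. For majorities this is (11). For minorities it holds because $1/\Lambda=\sqrt{a/R}$.

By (4), $g_y=\|g_y\|^2(u_y-\bar u_y)/\Lambda$, where $\bar u_y$ is a convex combination of the other $u_c$. Thus $\|Pg_y\|=o(\sqrt a)$, and
$$|u_j^Tg_y|\le C\|Pg_y\|+\xi\|g_y\|=o(\sqrt a).$$
This is (6). ∎

### C.5 Statement (iii)

We assume only that $a\to0$. Now $E^\perp$ is the line spanned by the vector $e$ of (12). By (8) and (9), each of $\xi$, $\|w_y\|$ and $\sqrt R\,\|h_y\|$ is $O(a^{1/3})$. By (11), $\|Pu_c\|\le C(1+\Delta a^{2/3})$ for every class $c$.

Suppose the majority class $y$ is not misclassified. By (10),
$$\|Ph_y\|/C-\xi\|h_y\|\le\max_ju_j^Th_y\le w_y^Th_y\le\|w_y\|\,\|h_y\|.$$
So $\|Ph_y\|\le Ca^{2/3}/\sqrt R$, and consequently $|(u_y-u_c)^TPh_y|=O(a^{1/3})$ for all $c$. The constraints of class $y$ then force
$$\big(e^T(u_y-u_c)\big)\,(e^Th_y)>0\qquad\text{for all }c\ne y.$$

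By (12) and centering, some $c$ has $e^Tu_c<0<e^Tu_y$. Hence $e^Th_y>0$, and $y$ is the unique maximizer of $e^Tu_c$ over $c\in[k]$. At most one class has this property. ∎

## D Proof of Theorem 3

Let $m\to\infty$, $\sigma=m^{1/(d-1)}$ and $K=\operatorname{conv}\{u_j:j\in\mathcal A\}$. The sphere of radius $\sigma$ contains $k$ points at mutual distance at least $1/C$. Using them as the $u_c$, with $h_c=Cu_c$, gives
$$p_*\le Cm\sigma^2.\tag{13}$$

**Step 1: $K$ contains a ball of radius $r=\sigma/C$ about the origin.** Suppose not. Along a subsequence, choose coordinates so that $\max_ju_j[d]\le o(\sigma)$. Centering and (13) give $\|\sum_ju_j\|\le C\sqrt m\,\sigma$. Hence $\sum_j|u_j[d]|=o(m\sigma)$. By Markov's inequality, at least $m/2$ minorities satisfy
$$\|u_j\|,\ \|h_j\|\le C\sigma,\qquad|u_j[d]|\le\epsilon\sigma,$$
where $0<\epsilon\to0$. Put $A_l=C$ for $l<d$ and $A_d=\epsilon$, so that $|u_j[l]|\le A_l\sigma$.

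We count these classes by adding a multiple of the normal to each point, a device from [Dud74]. Consider a group of them for which $h_j[l_0]$ has a fixed nonzero sign. Suppose that $\nu_j=h_j/|h_j[l_0]|$ satisfies $|\nu_j[l]|\le b$ for all $l\ne l_0$. For $i\ne j$ in the group, adding two constraints gives
$$(u_i-u_j)^T(\nu_i-\nu_j)\ge\frac1{C\sigma}.$$
Coordinate $l_0$ contributes zero to this product. Define $\zeta_j\in\mathbb R^{d-1}$ by
$$\zeta_j[l]=\sqrt{b/A_l}\;u_j[l]+\sigma\sqrt{A_l/b}\;\nu_j[l],\qquad l\ne l_0.$$
Since $(x+x')^2\ge4xx'$, the $\zeta_j$ are at mutual distance at least $1/C$. Also $|\zeta_j[l]|\le2\sigma\sqrt{A_lb}$. So the group has at most $C\prod_{l\ne l_0}(1+\sigma\sqrt{A_lb})$ members.

Fix $\tau\in(0,1)$. If $|h_j[l]|\le\tau|h_j[d]|$ for all $l<d$, use $l_0=d$ and $b=\tau$. Otherwise, use the $l_0<d$ that maximizes $|h_j[l_0]|$, and $b=1/\tau$. This forms at most $2d$ groups, so
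$$m/2\le C(1+\sigma\sqrt\tau)^{d-1}+C(1+\sigma/\sqrt\tau)^{d-2}\big(1+\sigma\sqrt{\epsilon/\tau}\big).$$
Dividing by $m=\sigma^{d-1}$ and taking the limit gives $1/2\le C\tau^{(d-1)/2}$. This is false for small $\tau$.

**Step 2: Classes can be moved inward.** Step 1 gives $s_c\ge\max_{x\in K}x^Th_c\ge r\|h_c\|$. In particular, $\|u_c\|\ge r$ for every class.

Let $J=\{c:\|h_c\|<2/r\}$. Classes outside $J$ have $s_c\ge2$. Summing (5) over $J$ and using (4), we get
$$\frac r{\Delta^2}\sum_{c\in J}\|u_c\|\le\sum_{c\in J}\|w_c\|^2\le\sum_{c\in J}n_c\|h_c\|^2(s_c+1)\le\frac{12R}{r^3}\sum_{c\in J}\|u_c\|.$$
Since $r\to\infty$, the set $J$ is eventually empty. Therefore $(u_c-x)^Th_c\ge1$ for all $c$ and all $\|x\|\le r/2$.

Now take a set $T\subseteq[k]$, a class $c^\star\in T$, and $z=tu_{c^\star}$ with $0<t<1$. Suppose a ball with center $o$ and radius $\varrho$ contains all $u_c$ with $c\notin T$. Suppose also that its boundary carries points $x_c$, $c\in T$, such that:

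- each lies within $(1-t)r/2$ of $z$;
- each is at distance at least $\ell$ from the others and from all $u_c$ with $c\notin T$.

For $c\in T$, replace $(u_c,h_c)$ by $(x_c,\,2(x_c-o)/\ell^2)$. Each $x_c$ is a convex combination of $u_{c^\star}$ and a point of norm at most $r/2$. So the classes outside $T$ keep their constraints. The classes in $T$ satisfy theirs because $(x-x')^T(x-o)\ge\|x-x'\|^2/2$ for $x$ on the sphere and $x'$ in the ball. Optimality therefore implies
$$\sum_{c\in T}\delta_c^{-2}\|u_c\|^2\le\sum_{c\in T}\delta_c^{-2}\Big(\|x_c\|^2+\frac{4R\Delta^2\varrho^2}{\ell^4}\Big).\tag{14}$$

**Step 3: Eventually $\max_c\|u_c\|\le\sigma^{4/3}$.** Suppose not, and let $\omega(D)=\sum_{c:\|u_c\|>D}\delta_c^{-2}$. Then $\Delta^{-2}\le\omega(D)\le k$ for $D\le\sigma^{4/3}$. The interval $[\sigma^{7/6},\sigma^{4/3}]$ contains order $\log\sigma$ doublings, and $\log k=O(\log\sigma)$. So some $D\in[\sigma^{7/6},\sigma^{4/3}/2]$ has $\omega(2D)\ge\omega(D)/C$.

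Let $T=\{c:\|u_c\|>D\}$. By (13), $|T|=o(m)$. Choose $c^\star$ with $\|u_{c^\star}\|>2D$. Take $o=0$ and $\varrho=\|z\|=D+\sigma$, so that $t\le2/3$.

The spherical cap within $r/6$ of $z$ holds $|T|$ points at mutual distance at least $\ell=\sigma|T|^{-1/(d-1)}/C$. Here $\ell\le\sigma$ and $\ell\to\infty$. Thus (14) gives
$$D^2\big(\omega(D)+3\,\omega(2D)\big)\le(1+o(1))\,D^2\,\omega(D),$$
which contradicts the choice of $D$.

**Step 4: Conclusion.** Let $g(x)=\min\{\alpha\ge0:x\in\alpha K\}$. It suffices to show that $g(u_y)<\Delta$ for every majority $y$, since then $w_y=u_y/\Delta$ is interior to $K$.

Suppose this fails, and put $\kappa=\Delta^{1/(2q)}>1$. At most $q-1$ of the values $g(u_c)$ lie in $(1,\Delta)$. So some interval $(\alpha,\kappa^2\alpha)\subseteq(1,\Delta)$ contains none of them. The set $T=\{c:g(u_c)\ge\kappa^2\alpha\}$ is nonempty and consists of majorities. Let $c^\star\in T$ minimize $\|u_c\|$, and put $z=u_{c^\star}/\kappa$.

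All classes outside $T$ lie in $\alpha K$, whereas $g(z)\ge\kappa\alpha$. Let $\nu$ be a unit outer normal of $K$ at $z/g(z)$. By Step 1,
$$\nu^T(z-u_c)\ge(\kappa-1)r\qquad\text{for all }c\notin T.$$
Take $\varrho=\sigma^2$ and $o=z-\varrho\nu$. By Step 3, for $c\notin T$ and large $m$,
$$\|u_c-o\|^2\le\varrho^2-2(\kappa-1)r\sigma^2+4\sigma^{8/3}<\varrho^2.$$

Place the at most $q$ points $x_c$ on this sphere, within $O(\ell)$ of $z$ and with spacing $\ell=\sigma^{2/3}$. The conditions of Step 2 hold because $\ell=o(r)$. Now (14) gives
$$\|u_{c^\star}\|^2\le\big(\|u_{c^\star}\|/\kappa+O(\sigma^{2/3})\big)^2+O(\sigma^{4/3}).$$
This contradicts $\|u_{c^\star}\|\ge r=\sigma/C$. ∎

## E Proofs for Section 5

### E.1 Theorem 4

We use a standard identity (see [DKS21]). If $\operatorname{rank}Z\le d$, the least total squared Frobenius norm of $L$ factors with inner dimensions $d$ and product $Z$ is $L\sum_i\sigma_i(Z)^{2/L}$.

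Embeddings collapse within classes as in Sec. 3. Let $X$ be the $k\times k$ matrix of class logits, with column $c$ multiplied by $\sqrt{n_c}$. At a minimizer, $X$ minimizes $\sum_i\sigma_i(X)^p$, where $p=2/L$, among feasible matrices of rank at most $d$.

**Reduction to rank two.** Consider a $3\times3$ matrix $xg^T$, and let $i$ index a median entry of $x$. Then $x[j]g[i]\ge x[i]g[i]$ for some $j\ne i$. So, on any three classes of $\mathcal A$, feasible temperature-scaled logits differ from every matrix of rank at most one by at least $1/2$ in some entry. It follows that $\sigma_2(X)\ge s_0>0$, where $s_0$ depends only on $\mathcal A$. The same bound holds for the $\mathcal A\times\mathcal A$ block.

Hence $\sigma_1\sigma_2$ attains a minimum $\Pi_*>0$ over feasible rank-two matrices. Compare $X$ with a matrix attaining $\Pi_*$. Using $t^p\ge1+p\log t$, we get
$$2+p\log\big(\sigma_1(X)\sigma_2(X)\big)+\sigma_3(X)^p\le2+p\log\Pi_*+O(p^2).$$
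So, as $L\to\infty$ and uniformly in $d$, $\sigma_1(X)$ stays bounded and $\sigma_3(X)\to0$. Every limit point is a feasible rank-two matrix attaining $\Pi_*$. Misclassification is an open condition, so it suffices to treat such matrices.

**Rank-two minimizers.** Take a sequence of them with $\varepsilon\to0$. For any factorization $X=W^TMN^{1/2}$ through $\mathbb R^2$,
$$(\sigma_1\sigma_2)^2=\det\Big(\sum_cw_cw_c^T\Big)\det\Big(\sum_cn_ch_ch_c^T\Big).$$
Let $\Phi\ge s_0^4$ be this product with the sums restricted to $\mathcal A$. Let $\Phi_+$ be its infimum over one-sided planar configurations. Lemma B.1 gives $\limsup\Pi_*^2\le\Phi_+$. So $\sigma_1$ is bounded, and we may assume that the balanced factors $W$ and $MN^{1/2}$ converge.

Subtracting a nonzero weighted mean from the $u_c$ would lower the first determinant. Hence $\sum_cw_c/\delta_c=0$. In the limit, $\sum_{j\in\mathcal A}w_j/\delta_j=0$. The limiting $w_j$ span the plane because $\Phi>0$. So the origin is interior to their convex hull.

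If all $u_y$, $y\in\mathcal B$, stay bounded, then $w_y\to0$. Otherwise, as in Sec. B, the limit configuration of $\mathcal A$ is one-sided and has $\Phi\ge\Phi_+$. A nonzero limit of any $w_y$ would then give $\lim\Pi_*^2>\Phi\ge\Phi_+$, which is impossible.

So $w_y\to0$ in both cases. For small $\varepsilon$, every $y\in\mathcal B$ is unargmaxable in this factorization. Since $h_y\ne0$, it is misclassified. ∎

### E.2 Proposition 2

Write $\theta=(W,H)$, and let $\mu(\theta)$ be the smallest margin in (1). By compactness of the unit sphere, there is $\mu_0\in(0,1/p_*)$ such that $\mu(\theta)>\mu_0\|\theta\|^2$ implies $\theta\in\mathcal O$.

Set $F=-\log(e^{\mathcal L}-1)$. Expanding $e^{\mathcal L}$ gives $F=-\log\sum_\alpha e^{-M_\alpha}$. There are fewer than $k^n$ terms, each $M_\alpha$ is a nonempty sum of margins, and every single margin occurs. Thus $F\le\mu$, and $F\ge\mu-n\log k$ whenever $\mu\ge0$. Since margins are 2-homogeneous, $\langle\theta,\nabla F\rangle\ge2\min_\alpha M_\alpha\ge2F$.

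The open set $\mathcal U=\{F>\mu_0\|\theta\|^2\}$ therefore lies in $\mathcal O$. It contains all large multiples of any minimizer of (1).

**(i)** As $\lambda\to0$, the loss of a ridge minimizer tends to zero, so its norm diverges. It maximizes $F$ on its own sphere, so it eventually lies in $\mathcal U$.

**(ii)** Gradient flow reads $\dot\theta=\nabla F/(1+e^F)$. In $\mathcal U$, Cauchy–Schwarz gives
$$\|\nabla F\|^2\ge\frac{2F\,\langle\theta,\nabla F\rangle}{\|\theta\|^2}\ge4\mu_0F.$$
The first inequality says that $F/\|\theta\|^2$ is nondecreasing along the flow, so $\mathcal U$ is forward invariant. The second gives $\dot F\ge4\mu_0F/(1+e^F)$. Hence $F\to\infty$ and $\mathcal L\to0$. ∎
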